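# Covariance Calibration of the Importance-Weighted Evidence Lower Bound: Two Effective Samples and an Order Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance-weighted evidence lower bound (IW-ELBO) is used to counter the variance underestimation of variational inference (VI). However, a wider approximation need not be a more accurate one. This paper asks which number of importance samples $K$ gives the optimal Gaussian the correct covariance. For a regular posterior with sample size $n$ and dimension $d=O(\sqrt n)$, we prove that the leading covariance error is $(1/2-1/K_{\rm eff})\Gamma$. Here $\Gamma\succeq0$ measures posterior skewness, and $K_{\rm eff}$ is an effective sample size arising from the Bures-Wasserstein gradient. When $d^2\ll n$, one sample underestimates the covariance, three or more overestimate it, and two cancel the leading error. With $\epsilon=d/\sqrt n$, the choice $K=2$ improves the known covariance rate of Gaussian VI from $\epsilon^2$ to $\epsilon^4$. Mixing the one-sample and three-sample bounds in the ratio $1:9$ also improves the mean rate from $\epsilon^3$ to $\epsilon^5$. No fixed mixture achieves covariance error $o(n^{-2})$ on all regular posteriors. We extend the analysis to the variational Rényi importance-weighted autoencoder bound, finding the unique calibrated power for each $K\ge2$.

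## 1 Introduction

Gaussian VI summarizes a posterior by a mean and a covariance, usually obtained by maximizing the evidence lower bound (ELBO). Katsevich and Rigollet (2024) quantified its accuracy. In standardized coordinates, its mean error is $O(\epsilon^3)$ and its covariance error is $O(\epsilon^2)$, where $\epsilon=d/\sqrt n$. This covariance rate is the same as that of the Laplace approximation. The known rates for expectation propagation have the same dependence on $n$ as those of Gaussian VI (Dehaene and Barthelmé, 2015).

The IW-ELBO (Burda et al., 2016) tightens the ELBO by averaging $K$ importance weights. Jiang, Matsubara and Tran (2026) derived its Bures-Wasserstein (BW) gradient and used it to fit full-covariance Gaussians. They assess mass coverage by comparing the fitted moments with those of the target, and their gradient analysis supports the use of large $K$.

This raises a question about the optimum itself: **for which $K$ does the fitted Gaussian have the right moments?** The squared and cubed normalized weights in their gradient formula lead to an exact answer. We make four contributions.

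**Calibration Law.** We identify the leading covariance error of every global maximizer. It changes sign when an effective sample size passes through two. The result includes the regime $d\asymp\sqrt n$, where the importance weights need not concentrate.

**Higher-Order Accuracy.** Two algebraic conditions on a mixture of IW-ELBOs determine its accuracy. The two-sample bound attains covariance error $O(\epsilon^4)$. A bound using at most three samples attains this together with mean error $O(\epsilon^5)$. The constants do not depend on dimension, and log-concavity is not required.

**Order Barrier.** Both conditions are necessary for these two rates to hold together. No fixed mixture improves on the covariance rate $n^{-2}$, even in dimension at most two.

**Extension to Rényi Bounds.** For each $K\ge2$, exactly one power in the variational Rényi importance-weighted autoencoder (VR-IWAE) bound cancels the leading covariance error. We give it in closed form.

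Most theory for the IW-ELBO concerns $K\to\infty$, where the optimal proposal minimizes the variance of the weights (Maddison et al., 2017; Domke and Sheldon, 2018; Chérief-Abdellatif et al., 2025). Nowozin (2018) expanded the bound in moments of the weights and combined several values of $K$ to debias the evidence. Rainforth et al. (2018) mixed the ELBO with the IW-ELBO to improve gradient estimation. Daudel et al. (2023) studied the bound under log-normal weights in high dimension. Fitted variances at finite $K$ were examined empirically by Geffner and Domke (2021) and Zenn and Bamler (2024). Margossian et al. (2024) ordered divergences by the variances of factorized fits to Gaussian targets.

Outside VI, higher-order approximations of moments are available from Laplace expansions (Tierney and Kadane, 1986; Katsevich and Katsevich, 2026). Our gain comes from the choice of lower bound alone, with no correction step. To our knowledge, these rates have not previously been obtained for a Gaussian maximizing an evidence lower bound.

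Section 2 fixes the setting, and Section 3 states the main results. Section 4 gives examples, Section 5 treats the VR-IWAE bound, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Setup and Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a tensor. The contraction of a tensor $T$ with a vector $v$ is $T[v]$. Let $\gamma=\mathcal N(0,I_d)$. The posterior density $p$ has mean $m_\star$ and covariance $\Sigma_\star$. We take $p$ normalized, which only shifts each objective by a constant.

### 2.1 Importance-Weighted ELBO and Its BW Gradient

For $q=\mathcal N(m,\Sigma)$, put $w=p/q$ and $\ell=\log w$. Given independent $z_1,\dots,z_K\sim q$, define
$$
\bar w=\frac1K\sum_{i=1}^Kw(z_i),\qquad W_i=\frac{w(z_i)}{K\bar w},\qquad \mathcal L_K(q)=\mathbb E\log\bar w .
$$
Jensen's inequality gives $\mathcal L_1\le\mathcal L_K\le0$. We consider the lower bounds
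$$
\mathcal L_c=\sum_Kc_K\mathcal L_K ,
$$
where $c$ is a fixed, finitely supported probability vector. A *maximizer* means a global maximizer over nondegenerate Gaussians. For a quantity $G$ defined for each $K$, write $\mathbb M[G]=\sum_Kc_KK\,\mathbb E[G]$.

Let $h$ be a polynomial of degree at most two with $\mathbb E_qh=0$. The density proportional to $qe^{\eta h}$ is Gaussian for small $\eta$. Differentiating at $\eta=0$ shows that a maximizer satisfies
$$
\mathbb M\big[h(z_1)(\log\bar w-W_1)\big]=0. \tag{1}
$$
Gaussian integration by parts turns (1) into
$$
\mathbb M[W_1^2\nabla\ell]=0,\qquad
\mathbb M\big[W_1^2\nabla^2\ell+2W_1^2(1-W_1)\nabla\ell\nabla\ell^\top\big]=0, \tag{2}
$$
with derivatives evaluated at $z_1$. The polynomial growth assumed below justifies both steps. Equations (2) say that the BW gradient of Jiang et al. (2026) vanishes. Squared weights also appear in the estimator of Tucker et al. (2019).

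### 2.2 Regular Posteriors

The problem is affine equivariant, so we use coordinates in which the Laplace approximation is $\gamma$.

**Assumption 1.** The posterior is $p\propto e^{-V}$, where $V\in C^4(\mathbb R^d)$, $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V(0)=I$. For fixed $a,a_0>0$ and $s\ge0$,
$$
\|\nabla^kV(z)\|\le a\,n^{1-k/2}\big(1\vee |z|/\sqrt d\big)^s\quad(k=3,4),
$$
and $V(z)\ge a_0\sqrt d\,|z|$ whenever $|z|\ge\sqrt d$.

These are the growth conditions of Katsevich and Rigollet (2024) in standardized form. They verify them for logistic regression with Gaussian design. Set
$$
\epsilon=\frac d{\sqrt n},\qquad T=\nabla^3V(0),\qquad \Gamma_{ij}=\sum_{k,l}T_{ikl}T_{jkl}.
$$
Then $0\preceq\Gamma\preceq a^2(d/n)I$. In the regimes below $\Sigma_\star$ is close to $I$, so all errors are relative to the posterior scale.

## 3 Calibration of the IW-ELBO

### 3.1 Two Effective Samples

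Define the effective sample size of the fitted Gaussian by
$$
K_{\rm eff}=\frac{\mathbb M[W_1^2]}{\mathbb M[W_1^3]} .
$$
For a single $K$ it equals $\mathbb E\sum_iW_i^2\big/\mathbb E\sum_iW_i^3$. It can be estimated from the weights already computed during optimization.

**Theorem 1 (Calibration Law).** *Fix $c$ and $D$. Consider posteriors satisfying Assumption 1 with $n\to\infty$ and $d\le D\sqrt n$. Maximizers of $\mathcal L_c$ exist for large $n$, and every sequence of maximizers satisfies*
$$
\Big\|\Sigma-\Sigma_\star-\Big(\frac12-\frac1{K_{\rm eff}}\Big)\Gamma\Big\|=o\Big(\frac dn\Big).
$$
*If $\operatorname{tr}\Gamma/6\to\sigma^2$, the law of $\ell$ under the maximizer converges to $\mathcal N(-\sigma^2/2,\sigma^2)$.*

**Corollary 1.** *In Theorem 1, suppose that $\operatorname{tr}\Gamma/6\to\sigma^2$.*

*(i) If $\sigma=0$, in particular if $d^2/n\to0$, maximizers of $\mathcal L_K$ satisfy*
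$$
\Sigma-\Sigma_\star=\frac{K-2}{2K}\,\Gamma+o(d/n).
$$

*(ii) If $\sigma>0$, then $\lim K_{\rm eff}<2$ for $\mathcal L_2$. There is a mixture of $\mathcal L_1$ and one other $\mathcal L_K$, depending only on $\sigma$, for which $\|\Sigma-\Sigma_\star\|=o(d/n)$.*

These statements determine the sign of the variance error in every unit direction $v$ with $v^\top\Gamma v\asymp d/n$. In case (i), the overestimate at large $K$ approaches the magnitude of the ELBO's underestimate. This is a property of the exact optimum, so reducing gradient noise does not remove it.

**Remark 1.** Exact moment matching is equivalent to $\mathbb E_p\nabla\ell=0$ and $\mathbb E_p[\nabla^2\ell+\nabla\ell\nabla\ell^\top]=0$. In (2), the outer product has relative weight $2(1-W_1)$, which equals one when $W_1=1/2$. This explains the value two.

### 3.2 Order Conditions

Let $\tau$ take the value $1/K$ with probability proportional to $c_K/K$. Put $\tau_j=\mathbb E\tau^j$ and
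$$
A_1=1-2\tau_1,\qquad A_2=3\tau_2-2\tau_1 .
$$

**Theorem 2 (Higher-Order Accuracy).** *There are $\epsilon_0,C>0$, depending only on $(c,a,a_0,s)$, with the following property. Under Assumption 1 with $\epsilon\le\epsilon_0$, maximizers of $\mathcal L_c$ exist, and each satisfies*
$$
\begin{aligned}
\|\Sigma-\Sigma_\star-\tfrac12A_1\Gamma\|_F&\le C\big(|A_1|\epsilon^3+\epsilon^4\big),\\
|m-m_\star|&\le C\big((|A_1|+|A_2|)\epsilon^3+\epsilon^5\big).
\end{aligned}
$$

For $\mathcal L_2$ we have $\tau=1/2$, so $A_1=0$. For
$$
\mathcal L_{\rm mix}=\tfrac1{10}\mathcal L_1+\tfrac9{10}\mathcal L_3 ,
$$
$\tau$ equals $1$ and $1/3$ with probabilities $1/4$ and $3/4$, so $A_1=A_2=0$. This gives the following error bounds.

| Objective | Mean | Covariance |
|---|---|---|
| ELBO (Katsevich and Rigollet, 2024) | $\epsilon^3$ | $\epsilon^2$ |
| $\mathcal L_2$ | $\epsilon^3$ | $\epsilon^4$ |
| $\mathcal L_{\rm mix}$ | $\epsilon^5$ | $\epsilon^4$ |

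The BW gradient of $\mathcal L_{\rm mix}$ combines the coordinatewise gradients of Jiang et al. (2026) for $K=1$ and $K=3$ in the ratio $1:27$.

**Remark 2.** The conditions $A_1=A_2=0$ say that $\tau$ has the first two moments of the uniform law on $[0,1]$. Viewed as quadrature rules, $\mathcal L_2$ is the midpoint rule and $\mathcal L_{\rm mix}$ is the two-point Radau rule. The corresponding integral is
$$
\mathrm{KL}(p\|q)=\int_0^1t^{-2}\,\mathrm{KL}\big(q\,\|\,(1-t)q+tp\big)\,dt,
$$
whose Gaussian minimizer matches moments exactly. The proofs do not use this interpretation.

### 3.3 An Order Barrier

One might expect higher quadrature rules to keep improving the covariance. Fluctuations of the other $K-1$ weights prevent this. For $\kappa\in\{1,2\}$, let
$$
V_\kappa(z)=\frac{z^2}2+\frac{z^3}{6\sqrt n}+\frac{\kappa z^4}{24n}.
$$
Since $V_\kappa''\ge1/2$, the three potentials $V_1$, $V_2$ and $V_1(z_1)+V_1(z_2)$ satisfy Assumption 1.

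**Theorem 3 (Order Barrier).** *Fix any $c$, and let $n\to\infty$.*

*(i) For $V_1$, maximizers satisfy $\Sigma-\Sigma_\star=A_1/(2n)+o(1/n)$. If $A_1=0$, they satisfy $m-m_\star=-\tfrac12A_2n^{-3/2}+O(n^{-2})$.*

*(ii) For at least one of the three potentials, $\liminf n^2\|\Sigma-\Sigma_\star\|>0$.*

Thus, in fixed dimension, two samples already attain the best covariance order available to any fixed mixture.

## 4 Examples

### 4.1 A Skewed Scalar Posterior

For $V_1$ we have $\Gamma=1/n$. The leading relative variance errors for $K=1,3,5$ are $-1/(2n)$, $1/(6n)$ and $3/(10n)$. For $K=2$, the variance error is $O(n^{-2})$ and the mean error is asymptotic to $n^{-3/2}/8$. The mixed bound reduces the mean error to $O(n^{-5/2})$.

### 4.2 A Posterior in the Critical Dimension

A symmetrized standard Gaussian three-tensor has operator norm $O(\sqrt d)$ and Frobenius norm of order $d^{3/2}$, with probability tending to one. Rescaling gives a tensor $T$ with $\|T\|\le n^{-1/2}$ and $\|T\|_F\asymp d/\sqrt n$. The potential
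$$
V(z)=\tfrac12|z|^2+\tfrac16T[z,z,z]+|z|^4/n
$$
is at least $|z|^2/4$ and satisfies Assumption 1. For $d\asymp\sqrt n$, it has $\operatorname{tr}\Gamma\asymp1$ and $\|\Gamma\|\asymp d/n$. Hence the scale in Theorem 1 is attained, and case (ii) of Corollary 1 occurs.

## 5 Extension to the VR-IWAE Bound

For $\alpha\in[0,1)$ and $\beta=1-\alpha$, the VR-IWAE bound of Daudel et al. (2023) is
$$
\mathcal L_K^{(\alpha)}(q)=\frac1\beta\,\mathbb E\log\Big(\frac1K\sum_iw(z_i)^\beta\Big).
$$
Its extra parameter allows calibration at any fixed $K\ge2$. With $t=1/K$, set
$$
A_{\alpha,K}=\frac{\beta(1-t)(\alpha+2\beta t)}{\alpha+\beta t}-1 .
$$

**Theorem 4.** *The existence statement and covariance bound of Theorem 2 hold for $\mathcal L_K^{(\alpha)}$, with $A_{\alpha,K}$ in place of $A_1$ and constants depending on $(\alpha,K,a,a_0,s)$. For $K\ge2$, the unique zero of $A_{\alpha,K}$ in $[0,1)$ is*
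$$
\alpha_K=\frac{\sqrt{K-1}-1}{K-1+\sqrt{K-1}} .
$$
*At this power, $\|\Sigma-\Sigma_\star\|_F\le C\epsilon^4$.*

For example, $\alpha_2=0$ and $\alpha_5=\alpha_{10}=1/6$.

## 6 Conclusion

For regular posteriors, the IW-ELBO gives the correct covariance to leading order when it uses two effective samples. When $d^2\ll n$, this choice gains a factor $d^2/n$ over the known covariance bound for Gaussian VI. A three-sample mixture gains the same factor for the mean.

Our results concern exact maximizers with fixed $K$. They do not cover well-separated modes of comparable mass or the convergence of an optimizer. We do not claim that the powers of $d$ in Theorem 2, or the mean rate $n^{-5/2}$, are optimal.

# Appendix

## A Proofs

Throughout, $d\le D\sqrt n$, $n$ is large, and $\lambda=\sqrt{d/n}$. Implicit constants may depend on $D$, the objective, the constants of Assumption 1 and moment exponents. They never depend on $d$ or $n$.

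A tensor of order $k$ satisfies $\|S\|_F\le d^{(k-1)/2}\|S\|$. We also use four standard facts about the standard Gaussian measure, with $\|\cdot\|_r$ denoting its $L^r$ norm for $1\le r<\infty$.

- **(G1)** For tensor-valued $f$, $\|f-\mathbb Ef\|_r\le C_r\|\nabla f\|_r$, with Frobenius norms inside (Pisier, 1986).
- **(G2)** On polynomials of bounded degree, all $L^r$ norms are equivalent, uniformly in $d$.
- **(G3)** If $f$ is $L$-Lipschitz, then $\log\mathbb Ee^f\le\mathbb Ef+L^2/2$.
- **(G4)** If $P$ is quadratic and $\|\nabla^2P\|\le1/2$, then $\log\mathbb Ee^P\le\mathbb EP+\operatorname{Var}P$.

### A.1 Auxiliary Lemmas

Write $R=V-|z|^2/2=R_3+R_4$, where $R_3=T[z,z,z]/6$. Then $p/\gamma=e^{-R}/Z$, with $Z=\mathbb E_\gamma e^{-R}$. Taylor's theorem gives
$$
\|\nabla^jR_4(z)\|\le an^{-1}|z|^{4-j}(1\vee|z|/\sqrt d)^s,\qquad0\le j\le4. \tag{3}
$$
The first lemma follows the truncation approach of Katsevich (2023).

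**Lemma 1.** *There is a centered ball $\mathcal B$ such that, for each fixed $r$,*
$$
\|R_3\|_r\lesssim\epsilon,\qquad \|R_4\|_r+|\log Z|\lesssim\epsilon^2,\qquad \|(p/\gamma)1_{\mathcal B}\|_r\lesssim1,
$$
*and $\int_{\mathcal B^c}(1+|z|)^r(p+\gamma)\lesssim n^{-r}$.*

*Proof.* The bound on $R_4$ follows from (3). Since $R_3$ is odd and $|\nabla R_3|\lesssim|z|^2/\sqrt n$, its bound follows from (G1). Jensen's inequality gives $\log Z\ge-C\epsilon^2$.

We may assume $a_0\le1/2$. Give $\mathcal B$ the radius $\rho=\max(M\sqrt d,\log^2n)$, where $M=(8/a_0)\log(4/a_0)$. On $\mathcal B$, both $|R_4|$ and $|\nabla R_3|$ are bounded by constants. Composing $R_3$ with the projection onto $\mathcal B$ gives an odd function with bounded Lipschitz constant. By (G3), $\|e^{-R}1_{\mathcal B}\|_r\lesssim1$.

Outside $\mathcal B$, both $V$ and $|z|^2/2$ are at least $a_0\sqrt d|z|$. Using $\sqrt d|z|\ge\sum_i|z_i|$, we get
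$$
\int_{\mathcal B^c}(1+|z|)^re^{-a_0\sqrt d|z|}dz\lesssim e^{-a_0\sqrt d\rho/4}(4/a_0)^d\le e^{-a_0\sqrt d\rho/8}\lesssim n^{-r}.
$$
Finally, these bounds give $Z\le1-\mathbb ER+\frac12\mathbb E[R^2(1+e^{-R})]\le1+C\epsilon^2$. ∎

**Lemma 2.** *Fix $K$ and $C_1$. Every Gaussian with $\mathcal L_K(q)\ge-C_1\epsilon^2$ satisfies*
$$
|m|+\|\Sigma-I\|_F\lesssim\epsilon,\qquad\|\Sigma^{-1}\|\lesssim1. \tag{4}
$$
*Maximizers of $\mathcal L_c$ and $\mathcal L_K^{(\alpha)}$ exist and satisfy (4).*

*Proof.* Let $J=\int\sqrt{\gamma q}$. Jensen's inequality and Cauchy–Schwarz give
$$
K^{-1/2}e^{\mathcal L_K(q)/2}\le K^{-1/2}\mathbb E\sqrt{\bar w}\le\int\sqrt{pq}\le p(\mathcal B^c)^{1/2}+J^{1/2}\|(p/\gamma)1_{\mathcal B}\|_2^{1/2}.
$$
Hence $J\gtrsim1$. If $\nu_i$ are the eigenvalues of $\Sigma$, then
$$
-\log J=\tfrac14m^\top(I+\Sigma)^{-1}m+\tfrac12\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}}.
$$
So the $\nu_i$ lie in a fixed compact subset of $(0,\infty)$, and $|m|^2+\|\Sigma-I\|_F^2\lesssim1-J$.

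Put $t=1/K$. Jensen's inequality conditional on $z_1$ gives
$$
-\mathcal L_K(q)\ge\mathbb E_q\big[t(w-1)-\log(1+t(w-1))\big]\gtrsim\mathbb E_q(\sqrt w-1)^2 .
$$
The last step holds because the ratio of the integrands is positive, with positive limits at $w=0,1,\infty$. Thus the Hellinger distance from $q$ to $p$ is $O(\epsilon)$. The same holds for $\gamma$, since $\mathcal L_1(\gamma)=-\mathbb ER-\log Z\ge-C\epsilon^2$. The triangle inequality gives $1-J\lesssim\epsilon^2$, proving (4).

If $\mathcal L_c(q)\ge\mathcal L_c(\gamma)$ and $c_K>0$, then $\mathcal L_K(q)\ge\mathcal L_1(\gamma)/c_K$. This superlevel set is therefore compact, by (4) and continuity. The same argument applies to $\mathcal L_K^{(\alpha)}$, because the power-mean inequality gives $\mathcal L_1\le\mathcal L_K^{(\alpha)}\le\mathcal L_K$. ∎

For a symmetric three-tensor $S$, define the Hermite polynomial
$$
u_S(y)=\tfrac16\sum_{i,j,k}S_{ijk}(y_iy_jy_k-3\delta_{ij}y_k).
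$$
It satisfies $\mathbb Eu_S^2=\|S\|_F^2/6$ and $\mathbb E(\partial_vu_S)^2=\|S[v]\|_F^2/2$.

The next lemma is an instance of known limit theorems for Gaussian polynomials (Nourdin and Rosiński, 2014). We include a proof by the method of Nualart and Ortiz-Latorre (2008).

**Lemma 3.** *Suppose $\|S\|\lesssim n^{-1/2}$ and $\|S\|_F^2/6\to\sigma^2$. Let $P$ be a sequence of polynomials of degree at most two, bounded in $L^2$. Then $u=u_S$ converges in law to $\mathcal N(0,\sigma^2)$ and is asymptotically independent of $P$.*

*Proof.* Integration by parts gives $\mathbb E[ug]=\frac13\mathbb E[\nabla u\cdot\nabla g]$. Hence $|\nabla u|^2$ has mean $3\mathbb Eu^2$, and $\nabla u\cdot\nabla P$ has mean zero.

Their gradients are $2\nabla^2u\nabla u$ and $\nabla^2u\nabla P+\nabla^2P\nabla u$. Both are $O(\lambda)$ in $L^2$, by (G2) and the bounds
$$
\|\nabla^2u\|\lesssim|y|/\sqrt n,\qquad\mathbb E|\nabla^2P\nabla u|^2\lesssim\lambda^2\|\nabla^2P\|_F^2 .
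$$
By (G1), both quantities are within $O(\lambda)$ of their means in $L^2$. For $\psi(t,t')=\mathbb Ee^{itu+it'P}$, integration by parts now gives
$$
\partial_t\psi=-t\,\mathbb E[u^2]\,\psi+O\big(\lambda(|t|+|t'|)\big).
$$
Since $\lambda\to0$, it follows that $\psi(t,t')-e^{-\sigma^2t^2/2}\psi(0,t')\to0$. ∎

### A.2 Proof of Theorem 1

By passing to subsequences, we may assume that $\|T\|_F^2/6\to\sigma^2$, and that either $d$ is constant or $d\to\infty$.

**Step 1: limits of the objective.** Consider any sequence of Gaussians with $|m|+\|\Sigma-I\|_F+\|\Sigma^{-1}\|=O(1)$. Write $z=m+\Sigma^{1/2}y$, and regard $\ell$ as a function of the standard Gaussian $y$. Then
$$
\nabla\ell=(I-\Sigma)y-\Sigma^{1/2}m-\Sigma^{1/2}\nabla R(z), \tag{5}
$$
and $\mathbb E\ell=-\mathbb ER(z)-\log Z-\mathrm{KL}(q\|\gamma)$. Here
$$
\mathbb ER_3(z)=\tfrac16T[m,m,m]+\tfrac12\operatorname{tr}(T[m]\Sigma)=O(1).
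$$
By (3) and (G1), $\ell$ is bounded in $L^2$.

Put $b=\mathbb E\nabla\ell$, $B=\mathbb E\nabla^2\ell$ and $S=\mathbb E\nabla^3\ell$. Decompose
$$
\ell=Q+u_S+\phi,\qquad Q=\mathbb E\ell+b\cdot y+\tfrac12(y^\top By-\operatorname{tr}B).
$$
The derivatives of $\phi$ of orders zero through three have mean zero, and $\nabla^4\phi=\nabla^4\ell$. Iterating (G1) gives, for unit $v$,
$$
\|\phi\|_4\lesssim d^{3/2}/n\to0,\qquad\|\partial_v\phi\|_4\lesssim\lambda^2,\qquad\|\partial_v^2\phi\|_4\lesssim\lambda^2/\sqrt d. \tag{6}
$$
By (3), $S$ differs from $-T[\Sigma^{1/2}\cdot,\Sigma^{1/2}\cdot,\Sigma^{1/2}\cdot]$ by $O(\sqrt d/n)$ in operator norm. Changing one index at a time and using $\|T[v]\|_F\lesssim\lambda|v|$, we obtain
$$
\|S+T\|_F\lesssim\lambda\|\Sigma-I\|_F+d^{3/2}/n\to0.
$$

Lemma 3 therefore applies. Along further subsequences, $\ell$ converges in law to $X+\log Y$. Here $X\sim\mathcal N(-\sigma^2/2,\sigma^2)$, and $\log Y$ is the limit of $Q+\sigma^2/2$ and is independent of $X$. Fatou's lemma gives $\mathbb EY\le1$. By uniform integrability and Jensen's inequality conditional on the $X_i$,
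$$
\lim\mathcal L_c(q)=\sum_Kc_K\mathbb E\log\frac1K\sum_ie^{X_i}Y_i\le\sum_Kc_K\mathbb E\log\frac1K\sum_ie^{X_i}. \tag{7}
$$
Equality holds if and only if $Y=1$ almost surely.

**Step 2: localization of maximizers.** Take $q=\mathcal N(m_0,I)$, where $(m_0)_i=-\frac12\sum_jT_{ijj}$, so that $|m_0|\lesssim\epsilon$. By (5),
$$
b=-\tfrac12T[m_0,m_0]-\mathbb E\nabla R_4(z),\qquad B=-T[m_0]-\mathbb E\nabla^2R_4(z).
$$
Thus $|b|+\|B\|_F\to0$, and $Y$ is constant. Lemma 1 and Cauchy–Schwarz give
$$
\mathbb E_q[w^21_{\mathcal B}]=\mathbb E_\gamma[(p/\gamma)^21_{\mathcal B}\,\gamma/q]\lesssim1,\qquad \mathbb E_q[w1_{\mathcal B^c}]\to0 .
$$
So $w$ is uniformly integrable, and $Y=1$. This sequence attains the upper bound in (7).

From now on let $q$ be a maximizer. Step 1 applies by Lemma 2, and optimality forces $Y=1$ along every convergent subsequence. By (G2), $Q\to-\sigma^2/2$ in $L^2$. Hence
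$$
\|\ell-u_S+\sigma^2/2\|_2\to0,\qquad\|B\|\to0. \tag{8}
$$
This proves the asserted limit law.

Differentiating (5) gives $B=I-\Sigma+O(\lambda)$ in operator norm. Therefore $\|\Sigma-I\|\to0$ and $\|S+T\|=o(n^{-1/2})$. By (G4), both $q/\gamma$ and $\gamma/q$ are eventually bounded in every fixed $L^r(\gamma)$. It follows that $q(\mathcal B)\to1$ and that $w1_{\mathcal B}$ is bounded in $L^4(q)$.

**Step 3: factorization of weighted expectations.** Let $F$ be either a fixed polynomial in $W_1$ or $w1_{\mathcal B}$ evaluated at $z_1$. Identify $y$ with the first sample. By (8), Lemma 3 and uniform integrability,
$$
\operatorname{Cov}(F,P)\to0,\qquad\operatorname{Cov}(F,P^2)\to0 \tag{9}
$$
for every $L^2$-bounded sequence $P(y)$ of degree at most two. The estimates below hold along every sequence of unit vectors $v$, and hence uniformly in $v$.

Set $\delta=\lambda+\|B\|$, which tends to zero. We have $\partial_v\ell=b\cdot v+P_v+\partial_v\phi$, where $P_v=Bv\cdot y+\partial_vu_S$ is centered and
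$$
\mathbb EP_v^2=|Bv|^2+\tfrac12v^\top\Gamma v+o(\lambda^2)=O(\delta^2).
$$
Applying (9) to $P_v/\delta$ and using (6) gives $\mathbb E[F\partial_v\ell]=(b\cdot v)\mathbb EF+o(\delta)$. Since $\mathbb M[W_1^2]\ge\sum_Kc_K/K>0$, the first equation in (2) yields $|b|=o(\delta)$. Consequently,
$$
\mathbb E[F\partial_v\ell]=o(\delta),\qquad\mathbb E[F(\partial_v\ell)^2]=\mathbb EF\,\mathbb EP_v^2+o(\delta^2). \tag{10}
$$

Next, $\partial_v^2\ell=v^\top Bv+S[v,v]\cdot y+\partial_v^2\phi$. For unit $e$, integration by parts and (10) give
$$
\mathbb E[F\,e\cdot y]=\mathbb E[\widetilde F\partial_e\ell]+o(\delta)=o(\delta).
$$
In the polynomial case, $\widetilde F=F'(W_1)W_1(1-W_1)$. In the other case $\widetilde F=F$: we remove the indicator before integrating by parts and then restore it, using the tail bound of Lemma 1. Since $|S[v,v]|\lesssim\delta$, the linear term contributes $o(\delta^2)$.

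By (6), the centered term $\partial_v^2\phi$ contributes at most $C\lambda^2\sqrt{\operatorname{Var}(F)/d}$. This is $o(\lambda^2)$ if $d\to\infty$. It is also $o(\lambda^2)$ if $d$ is constant, since then $\sigma=0$ and $\operatorname{Var}F\to0$. Thus
$$
\mathbb E[F\partial_v^2\ell]=\mathbb EF\,v^\top Bv+o(\delta^2). \tag{11}
$$

**Step 4: comparison with the posterior.** Substituting (10) and (11) into (2) gives
$$
v^\top Bv=-\Big(2-\frac2{K_{\rm eff}}\Big)\Big(|Bv|^2+\frac12v^\top\Gamma v\Big)+o(\delta^2).
$$
Since $K_{\rm eff}\ge1$, we have $\|B\|\lesssim\lambda^2+\|B\|^2$. By (8), $\|B\|\lesssim\lambda^2$. Hence $\delta\sim\lambda$ and
$$
B=-(1-1/K_{\rm eff})\Gamma+o(\lambda^2).
$$
Now use (10) and (11) with $F=w1_{\mathcal B}$. Integration by parts and the tail bound give $\mathbb E_p[v\cdot y]=\mathbb E_q[w\partial_v\ell]=o(\lambda)$, and
$$
\mathbb E_p[(v\cdot y)^2]-1=\mathbb E_q\big[w\{\partial_v^2\ell+(\partial_v\ell)^2\}\big]=v^\top(B+\tfrac12\Gamma)v+o(\lambda^2).
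$$
Therefore
$$
\Sigma^{-1/2}\Sigma_\star\Sigma^{-1/2}=I-(\tfrac12-1/K_{\rm eff})\Gamma+o(\lambda^2).
$$
Multiplying on both sides by $\Sigma^{1/2}=I+o(1)$ completes the proof. ∎

### A.3 Proof of Corollary 1

The normalized weights are bounded, so the limit of $K_{\rm eff}$ is computed from independent weights $e^{X_i}$ with $X_i\sim\mathcal N(-\sigma^2/2,\sigma^2)$. If $\sigma=0$, then $W_1=1/K$ in the limit, which gives (i).

If $\sigma>0$ and $K=2$, the limiting $W_1$ is nonconstant. Hence $\mathbb EW_1^3>\mathbb EW_1^2\,\mathbb EW_1=\frac12\mathbb EW_1^2$.

As $K\to\infty$ in the limiting model, $KW_1\to e^{X_1}$ almost surely. Its moments stay bounded, by Cauchy–Schwarz and $\mathbb E\bar w^{-r}\le\mathbb Ee^{-rX_1}$. Thus $\mathbb EW_1^2/\mathbb EW_1^3\sim Ke^{-2\sigma^2}$, which exceeds two for some $K$. The ratio is one for $K=1$. By continuity, some mixture of these two bounds has limiting ratio two. ∎

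### A.4 Proof of Theorem 2

Take $D=1$. Since $n\ge\epsilon^{-2}$, small $\epsilon$ ensures that $n$ is large. Write $f=O_*(\eta)$ if $\|f\|_{L^r(\gamma)}\lesssim\eta$ for each fixed $r$ once $\epsilon$ is small enough. Only finitely many $r$ are needed.

**Step 1: truncation.** Let $q$ be a maximizer. By Lemma 2, (G2) and (G4), we have $\log(q/\gamma)=O_*(\epsilon)$ and $q/\gamma=1+O_*(\epsilon)$. Thus $O_*$ bounds also hold under $q$, and Lemma 1 gives $\ell=O_*(\epsilon)$.

The weights may have infinite moments, so we work with
$$
\xi=(w-1)1\{|\ell|\le1/2\}=\ell+\ell^2/2+O_*(\epsilon^3).
$$
Let $h$ have degree at most two, with $\|h\|_2\lesssim1$ and $\mathbb E_qh=0$. Put $e_j=\mathbb E_q[h\xi^j]$ and $\mu=\mathbb E_q\xi^2$. Then $e_j=O(\epsilon^j)$ and $\mu=O(\epsilon^2)$.

Markov's inequality gives $\gamma(|\ell|>1/2)\lesssim\epsilon^r$ for every fixed $r$. Also, $|h(z)|\lesssim\sqrt d(1+|z|)^2$. Hölder's inequality and Lemma 1 therefore give
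$$
\mathbb E_q\xi=O(\epsilon^5),\qquad e_1=\mathbb E_ph+O(\epsilon^5). \tag{12}
$$
Since $|\log\bar w-W_1|\le1+\max_i|\ell(z_i)|$, replacing each $w(z_i)$ by $1+\xi(z_i)$ changes (1) by $O(\epsilon^5)$.

**Step 2: expansion of the stationarity equation.** Fix $K$, and put $t=1/K$, $x=\xi(z_1)$ and $\zeta=t\sum_{i\ge2}\xi(z_i)$. After truncation, $\log\bar w-W_1$ becomes
$$
f(x,\zeta)=\log(1+tx+\zeta)-\frac{t(1+x)}{1+tx+\zeta}
=f(0,\zeta)+t^2\int_0^x\frac{1+\eta}{(1+t\eta+\zeta)^2}\,d\eta .
$$
The term $f(0,\zeta)$ is independent of $z_1$ and drops out of (1). We have $1+t\eta+\zeta\ge e^{-1/2}$, and
$$
\mathbb E\zeta=O(\epsilon^5),\qquad\mathbb E\zeta^2=t(1-t)\mu+O(\epsilon^5),\qquad\mathbb E|\zeta|^j=O(\epsilon^j).
$$
Taylor expansion to total degree three in $(\eta,\zeta)$ gives
$$
\begin{aligned}
\mathbb E_\zeta\frac{1+\eta}{(1+t\eta+\zeta)^2}
={}&1+\theta+\big[1-2t+3t(1-t)(1-4t)\mu\big]\eta\\
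&+(3t^2-2t)\eta^2+(3t^2-4t^3)\eta^3+O(\eta^4+\epsilon^4),
\end{aligned}
$$
where $\theta=O(\epsilon^2)$ does not depend on $\eta$.

Integrate in $\eta$, multiply by $h(z_1)$, and take expectations. The weight of each $K$ in (1) is $c_KKt^2=c_K/K$, which defines the law of $\tau$. We obtain
$$
(1+O(\epsilon^2))e_1+\tfrac12(A_1+3A_4\mu)e_2+\tfrac13A_2e_3+\tfrac14A_3e_4=O(\epsilon^5), \tag{13}
$$
where $A_3=3\tau_2-4\tau_3$ and $A_4=\tau_1-5\tau_2+4\tau_3$.

**Step 3: parity.** This step adapts the Hermite and parity argument of Katsevich and Rigollet (2024). By (13), $e_1=O(\epsilon^2)$. Together with (12) and $q/\gamma=1+O_*(\epsilon)$, this gives $\mathbb E_\gamma[g\ell]=O(\epsilon^2)$ for every $g$ of degree at most two and unit norm.

Let $\Pi$ be the $L^2(\gamma)$ projection onto polynomials of degree at most two. We have shown that $\Pi\ell=O_*(\epsilon^2)$. Also $(I-\Pi)\ell=-(I-\Pi)R$. With $u=u_{-T}$, Lemma 1 yields
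$$
\ell=u+O_*(\epsilon^2),\qquad\xi=u+O_*(\epsilon^2). \tag{14}
$$
Consequently, whenever $h=h_0+O_*(\epsilon)$,
$$
e_j=\mathbb E_\gamma[h_0u^j]+O(\epsilon^{j+1}),\qquad\mu=\mathbb E_\gamma u^2+O(\epsilon^3). \tag{15}
$$

First take $h=v\cdot(z-m)$ and $h_0=v\cdot z$, with $|v|=1$. Since $u$ is odd, $e_2=O(\epsilon^3)$ and $e_4=O(\epsilon^5)$. Since $\mathbb E_ph=v\cdot(m_\star-m)$, equations (12) and (13) give the mean bound.

Next let $H$ be symmetric with $\|H\|_F=1$, and take
$$
h=(z-m)^\top H(z-m)-\operatorname{tr}(H\Sigma),\qquad h_0=z^\top Hz-\operatorname{tr}H.
$$
Parity gives $e_3=O(\epsilon^4)$. Since $u$ is orthogonal to the linear entries of $\nabla^2u$,
$$
\mathbb E_\gamma[h_0u^2]=\operatorname{tr}\big(H\,\mathbb E\nabla^2(u^2)\big)=2\mathbb E[\nabla u^\top H\nabla u]=\operatorname{tr}(H\Gamma).
$$
Finally, the mean bound gives $\mathbb E_ph=\operatorname{tr}(H(\Sigma_\star-\Sigma))+O(\epsilon^6)$. Substitute into (13) and take the supremum over $H$. ∎

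### A.5 Proof of Theorem 3

Let $H_j$ denote the monic Hermite polynomials. For $V_\kappa$, we have $u=-H_3/(6\sqrt n)$, $\mathbb Eu^2=1/(6n)$ and $\Gamma=1/n$. The identities
$$
H_3^2=H_6+9H_4+18H_2+6,\qquad H_2H_4=H_6+8H_4+12H_2
$$
give $\mathbb E[zH_3^3]=9\mathbb E[H_2H_3^2]=324$ and $\mathbb E[H_2H_4H_3^2]=2880$.

The covariance statement in (i) follows from Theorem 2. If $A_1=0$, then (13) and (15) give
$$
m-m_\star=\tfrac13A_2\mathbb E[zu^3]+O(n^{-2})=-\tfrac12A_2n^{-3/2}+O(n^{-2}).
$$

For (ii), part (i) lets us assume $A_1=0$. Take $h=H_2(y)$, where $y$ is the first coordinate standardized under $q$. Equation (13) gives
$$
(\Sigma-\Sigma_\star)_{11}=\tfrac32A_4\mu e_2+\tfrac13A_2e_3+\tfrac14A_3e_4+O(n^{-5/2}). \tag{16}
$$
It suffices to find two of the potentials for which $n^2$ times (16) has different limits.

**Case $A_2=0$.** Compare $V_1$ with $V_1(z_1)+V_1(z_2)$. Both limits exist by (15). Passing to the second potential adds an independent copy to $u$. To leading order, $e_2=1/n$ is unchanged, $\mu$ increases by $1/(6n)$, and $e_4$ increases by $6\,\mathbb E[H_2u^2]\,\mathbb Eu^2=1/n^2$. Since $\tau_1=1/2$ and $\tau_2=1/3$, the limits differ by
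$$
\tfrac14(A_3+A_4)=\tfrac14(\tau_1-2\tau_2)=-\tfrac1{24}.
$$

**Case $A_2\ne0$.** Compare $V_1$ with $V_2$. The second Hermite coefficients of $\ell$ and $R$ under $\gamma$ are $O(1/n)$, so $\Sigma=1+O(1/n)$. Also $m=O(n^{-1/2})$.

Let $\Pi_q$ be the $L^2(q)$ projection onto polynomials of degree at most two. Expanding the quartic polynomial $\ell$ in $y$ gives
$$
(I-\Pi_q)\ell=u(y)-\frac{\kappa H_4(y)}{24n}+O_*(n^{-3/2}).
$$
Since $A_1=0$, equations (12) and (13) give $\Pi_q\xi=O_*(n^{-3/2})$. Using (14) and $\xi=\ell+\ell^2/2+O_*(n^{-3/2})$, we obtain
$$
\xi=u(y)-\frac{\kappa H_4(y)}{24n}+\tfrac12(I-\Pi_q)u(y)^2+O_*(n^{-3/2}).
$$
Hence
$$
n^2e_3\to C_0-\frac{3\cdot2880}{36\cdot24}\,\kappa=C_0-10\kappa,
$$
where $C_0$ does not depend on $\kappa$. By (15), the other terms of (16) have limits that do not depend on $\kappa$ either. The two limits differ by $10A_2/3\ne0$. ∎

### A.6 Proof of Theorem 4

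Lemma 2 and Step 1 of Section A.4 apply unchanged. Stationarity now reads $\mathbb E[h(z_1)f]=0$, where
$$
f=\frac1\beta\log\Big(\frac1K\sum_ie^{\beta\ell_i}\Big)-W,\qquad W=\frac{e^{\beta\ell_1}}{\sum_ie^{\beta\ell_i}},\qquad \ell_i=\ell(z_i).
$$
The first two derivatives of $f$ in $\ell_1$ are $\alpha W+\beta W^2$ and $\beta W(1-W)(\alpha+2\beta W)$. Let $g_1$ and $g_2$ be their values at $W=t$. In the variable $\xi_1=e^{\ell_1}-1$, the first two derivatives at the origin are $g_1$ and $g_2-g_1=g_1A_{\alpha,K}$.

After truncation, expand $f$ to degree three in $(\xi_1,\dots,\xi_K)$ and integrate against $h(z_1)$. Monomials without $\xi_1$ contribute zero. By (12), those containing another $\xi_i$ to the first power contribute $O(\epsilon^5)$. The remaining monomials are $\xi_1$, $\xi_1^2$, $\xi_1^3$ and $\xi_1\xi_i^2$. Therefore
$$
(1+O(\epsilon^2))e_1+\tfrac12A_{\alpha,K}e_2+O(1)e_3=O(\epsilon^4).
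$$
Step 3 of Section A.4 then gives $|m-m_\star|\lesssim\epsilon^3$ and the stated covariance bound.

Finally, $A_{\alpha,K}=0$ is equivalent to
$$
\beta^2(1-t)(1-2t)-2\beta(1-t)+1=0,
$$
that is, $1/\beta=1-t\pm\sqrt{t(1-t)}$. For $t\le1/2$, the plus sign gives $1/\beta\ge1$ and the minus sign does not. This yields $\alpha=\alpha_K$. ∎
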